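\documentclass[oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}[1]{\mathcal{C}(#1)}
\newcommand{\psm}[2]{#1|_{#2}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\out}{\mathsf{out}}

\title{A short proof of the computational equivalence of\\ three refutations of the P-matrix property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix is a P-matrix if its principal minors are all positive. This property can be refuted by a non-positive principal minor, by a sign-reversing vector, or by a violation of the unique sink condition in an associated linear complementarity problem. Gordon and Shu showed that these witnesses can be converted into one another in polynomial time. We give a shorter proof, consisting of a cycle of three exact conversions that use only Gaussian elimination and sign tests. The data are rational, and a unique sink violation may not consist entirely of ties. The latter condition cannot be dropped, and it is automatic for a nondegenerate right-hand side.
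\end{abstract}

A square matrix $M$ is called a P-matrix when each of its principal submatrices has positive determinant. Recognizing such matrices is \textsf{co-NP} complete \cite{coxson}. They matter in optimization because of the linear complementarity problem, which asks for vectors $w,z$ with
\[
  w-Mz=q,\qquad w,z\ge 0,\qquad w\cdot z=0 .
\]
By a theorem of Samelson, Thrall and Wesler \cite{stw}, the P-matrices are exactly those for which every $q$ admits one and only one solution. Stickney and Watson \cite{stickney} recast the search for this solution as the search for the sink of a unique sink orientation (USO) of the hypercube.

There are three standard ways to show that $M$ is not a P-matrix:
\begin{enumerate}
  \item exhibit a principal minor that is not positive;
  \item exhibit a vector $x\ne0$ with $x_i(Mx)_i\le 0$ for every $i$;
  \item exhibit a failure of the Stickney--Watson construction to produce a USO.
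\end{enumerate}
Fearnley, Gordon, Mehta and Savani \cite{ueopl} asked whether one kind of witness can be turned efficiently into another, and Gordon and Shu \cite{gs} answered that it can. Theirs is the only earlier proof of the whole equivalence known to us. It has four conversions. The step $1\to2$ approximates an eigenvector. The step $2\to1$ follows an induction of Gale and Nikaido \cite{gn}, with sign normalizations, matrix inverses and ratio tests. The step $1\to3$ uses Cramer's rule and a generic right-hand side. The step $3\to1$ passes to a face of the cube, changes basis and signs to obtain two sinks, and then repeatedly moves $q$, as in \cite{stw}, until the sinks are adjacent.

We prove the theorem through the cycle $2\to1\to3\to2$, for rational data and with the convention on ties explained in Section~\ref{sec:witnesses}. The key step is $2\to1$. A sign-reversing vector shows how to make a principal submatrix singular by raising its diagonal. Each raised entry can then be either lowered again or deleted with its row and column, without the determinant becoming positive. This one loop replaces the Gale--Nikaido induction. Since $3\to2$ is just a subtraction, it also replaces the argument that moves sinks. Closing the cycle removes the need for eigenvectors.

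The ingredients have a history. Raising the diagonal comes from the characterization of P-matrices by Fiedler and Pt\'ak \cite{fp}; the classical argument then expands the determinant into exponentially many principal minors. Treating a multi-affine determinant one variable at a time is standard for interval matrices \cite{rohn89,coxson}; see \cite[Lemma~6]{foniok}. As we recall it, Rohn's P-matrix test \cite{rohn12} extracts a non-positive minor in a similar way. Subtracting two complementary solutions is the textbook proof of uniqueness \cite[Section~3.3]{cps}, and Borzechowski and Weber apply its oriented matroid form to the USO condition \cite[Lemma~15]{bw}. Our step $1\to3$ is that of \cite{gs}, with a unit vector in place of the generic one. Our contribution is to put these ideas in a form in which they give the whole theorem in a few paragraphs.

Section~\ref{sec:prelim} defines the witnesses. The three conversions are in Sections~\ref{sec:vector} and~\ref{sec:uso}.

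\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

Throughout, $M\in\Q^{n\times n}$, and all input numbers are rationals written in binary. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $\supp(x)=\{i:x_i\neq0\}$. For $\alpha,\beta\subseteq[n]$, the symmetric difference is $\alpha\oplus\beta$, and $\alpha-i$ means $\alpha\setminus\{i\}$. The principal submatrix and subvector indexed by $\alpha$ are $\psm{M}{\alpha}$ and $x_\alpha$. The empty matrix has determinant $1$.

\begin{definition}[Complementary matrices]
For $\alpha\subseteq[n]$, the $j$th column of $\CC{\alpha}$ is the $j$th column of $-M$ if $j\in\alpha$, and is $e_j$ otherwise.
\end{definition}
Expanding along the unit columns gives
\begin{equation}\label{eq:det}
  \det\CC{\alpha}=(-1)^{|\alpha|}\det(\psm{M}{\alpha}).
\end{equation}

\begin{definition}[The outmap]
If $\CC{\alpha}$ is invertible, $\out_q(\alpha)_i$ is $1$ when $(\CC{\alpha}^{-1}q)_i>0$ and $0$ otherwise. The vector $q$ is \emph{nondegenerate} if $\CC{\alpha}^{-1}q$ has no zero entry for any such $\alpha$.
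\end{definition}

Beyond elementary linear algebra, the proofs use one fact: for rational matrices, Gaussian elimination computes determinants, solutions of linear systems and nonzero kernel vectors (when they exist) in polynomial time \cite[Section~3.3]{schrijver}.

\subsection{The three witnesses}\label{sec:witnesses}

We keep the labels of \cite{ueopl,gs}.
\begin{enumerate}[label=(PV\arabic*),leftmargin=*]
  \item\label{PV1} \emph{Non-positive minor:} a set $\alpha$ with $\det(\psm{M}{\alpha})\le0$.
  \item\label{PV2} \emph{Sign-reversing vector:} a nonzero $x$ with $x_i(Mx)_i\le0$ for every $i\in[n]$.
  \item\label{PV3} \emph{USO violation:} either a set $\alpha$ with $\CC{\alpha}$ singular, or a triple $(q,\alpha,\beta)$, with $\alpha\ne\beta$ and $\CC{\alpha},\CC{\beta}$ invertible, such that
  \begin{enumerate}[label=(\alph*),ref=(\alph*)]
    \item\label{agree} $\out_q(\alpha)_i=\out_q(\beta)_i$ for every $i\in\alpha\oplus\beta$, and
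    \item\label{ties} at least one of $u=\CC{\alpha}^{-1}q$ and $v=\CC{\beta}^{-1}q$ has a nonzero entry indexed by $\alpha\oplus\beta$.
  \end{enumerate}
\end{enumerate}

Condition~\ref{ties} says that the violation does not consist entirely of ties. It is not written in the list of witnesses in \cite{gs}, but it holds whenever $q$ is nondegenerate, which is the assumption under which that paper orients the cube. Without it the equivalence is false: for $q=0$, every pair $\alpha\ne\beta$ satisfies~\ref{agree}, even when $M$ is the identity. Observation~\ref{obs:generic} covers the stricter reading in which $q$ is required to be nondegenerate.

\subsection{Unique sink orientations}

The hypercube has the subsets of $[n]$ as vertices, two being adjacent when they differ in one element. An orientation is a USO if every face has exactly one sink. Szab\'o and Welzl \cite{sw} showed that a map $s:2^{[n]}\to\{0,1\}^n$ records the outgoing directions of a USO exactly when, for all $\alpha\ne\beta$, the vectors $s(\alpha)$ and $s(\beta)$ differ somewhere on $\alpha\oplus\beta$. Thus~\ref{agree} says that $\out_q$ fails their test. This explains the name of \ref{PV3}, and is not used below.

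\section{Sign-reversing vectors and non-positive minors}\label{sec:vector}

\begin{theorem}\label{thm:21}
Algorithm~\ref{alg} turns a witness of type \ref{PV2} into one of type \ref{PV1} in polynomial time, using at most $n$ determinants.
\end{theorem}

\begin{algorithm}[H]
\caption{From a sign-reversing vector $x$ to a non-positive minor}\label{alg}
\begin{algorithmic}[1]
  \State $\alpha\gets\supp(x)$ and $A\gets M$
  \State for each $i\in\alpha$, add $d_i:=-(Mx)_i/x_i$ to $A_{ii}$
  \For{$i\in\supp(x)$}
    \State \textbf{if} $\det(\psm{A}{\alpha-i})\le0$ \textbf{then} $\alpha\gets\alpha-i$ \textbf{else} $A_{ii}\gets M_{ii}$
  \EndFor
  \State \Return $\alpha$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Since $x$ is sign-reversing, each $d_i\ge0$. Before the loop, $\psm{A}{\alpha}\,x_\alpha=0$ and $x_\alpha\ne0$, so $\det(\psm{A}{\alpha})=0$.

Each iteration preserves the inequality $\det(\psm{A}{\alpha})\le0$. In the first branch this is the test itself. In the second, $A_{ii}$ decreases by $d_i$, so the determinant decreases by $d_i$ times the cofactor of that entry, that is, by
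\[
  d_i\det(\psm{A}{\alpha-i})\ge0 .
\]
At the end, every index remaining in $\alpha$ has had its diagonal entry restored. Hence $\det(\psm{M}{\alpha})=\det(\psm{A}{\alpha})\le0$.

Every entry of $A$ is at all times an entry of $M$ or one of the numbers $M_{ii}+d_i$, so each determinant takes polynomial time.
\end{proof}

\section{Unique sink orientation violations}\label{sec:uso}

\subsection{Non-positive minors to USO violations}

\begin{theorem}\label{thm:13}
A witness of type \ref{PV1} yields one of type \ref{PV3} in polynomial time, using at most $n$ determinants.
\end{theorem}

\begin{proof}
Delete elements from the given set one at a time until its minor first becomes positive, which happens at the empty set at the latest. The last two sets, $\alpha$ and $\beta=\alpha-i$, satisfy
\[
  \det(\psm{M}{\alpha})\le0<\det(\psm{M}{\beta}).
\]
If $\det(\psm{M}{\alpha})=0$, then $\CC{\alpha}$ is singular by~\eqref{eq:det}, and we return $\alpha$.

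Otherwise~\eqref{eq:det} shows that $\det\CC{\alpha}$ and $\det\CC{\beta}$ are nonzero and have the same sign. The two matrices agree outside column $i$. So for any $q$, Cramer's rule for $u=\CC{\alpha}^{-1}q$ and $v=\CC{\beta}^{-1}q$ gives
\[
  u_i\det\CC{\alpha}=v_i\det\CC{\beta}.
\]
Thus $u_i$ and $v_i$ have the same sign, and~\ref{agree} holds. Take $q=e_i$. This is the $i$th column of $\CC{\beta}$, so $v_i=1$ and~\ref{ties} holds too. We return $(e_i,\alpha,\beta)$.
\end{proof}

\subsection{USO violations to sign-reversing vectors}

\begin{theorem}\label{thm:32}
A witness of type \ref{PV3} yields one of type \ref{PV2} in polynomial time, by solving at most two linear systems.
\end{theorem}

\begin{proof}
If $\CC{\alpha}$ is singular, then so is $\psm{M}{\alpha}$ by~\eqref{eq:det}. Pad a nonzero kernel vector of $\psm{M}{\alpha}$ with zeros to obtain $x$. Then $x_i(Mx)_i=0$ for every $i$.

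Otherwise we have a triple $(q,\alpha,\beta)$, and we compute $u$ and $v$. Write $u=z+w$ with $z$ supported in $\alpha$ and $w$ outside $\alpha$. Likewise write $v=z'+w'$ with respect to $\beta$. The equations $\CC{\alpha}u=q=\CC{\beta}v$ become $w-Mz=w'-Mz'$, so
\[
  x:=z-z' \qquad\text{satisfies}\qquad Mx=w-w' .
\]
Coordinate by coordinate, this reads
\[
  \bigl(x_i,(Mx)_i\bigr)=
  \begin{cases}
    (u_i,\,-v_i) & \text{if } i\in\alpha\setminus\beta,\\
    (-v_i,\,u_i) & \text{if } i\in\beta\setminus\alpha,\\
    (u_i-v_i,\,0) & \text{if } i\in\alpha\cap\beta,\\
    (0,\,u_i-v_i) & \text{if } i\notin\alpha\cup\beta.
  \end{cases}
\]
By~\ref{agree}, $u_iv_i\ge0$ on $\alpha\oplus\beta$, so $x_i(Mx)_i\le0$ in all four cases. By~\ref{ties}, one of these pairs is nonzero, so $x\ne0$.
\end{proof}

\subsection{Closing the cycle}

\begin{corollary}[Gordon and Shu \cite{gs}]\label{cor:main}
Given a rational matrix $M$ and a rational witness of any of the types \ref{PV1}, \ref{PV2}, \ref{PV3}, one can compute witnesses of the other two types in polynomial time. This takes $O(n)$ Gaussian eliminations on matrices of order at most $n$.
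\end{corollary}

\begin{proof}
Theorems~\ref{thm:21}, \ref{thm:13} and~\ref{thm:32} form a cycle through the three types. Follow it for two steps.
\end{proof}

The conversion to \ref{PV3} in \cite{gs} also makes $q$ nondegenerate, provided no principal minor of $M$ vanishes. The corollary does not need this, but it can be recovered for every $M$. As in \cite{gs}, a geometric progression works.

\begin{observation}\label{obs:generic}
Corollary~\ref{cor:main} remains true if \ref{PV3} requires $q$ to be nondegenerate.
\end{observation}

\begin{proof}
The proof of Theorem~\ref{thm:13} gives~\ref{agree} for every $q$, and nondegeneracy implies~\ref{ties}. So it suffices to compute one nondegenerate $q$. Let $k\ge1$ be the product of the denominators in $M$, let $K$ be the largest absolute value of an entry of $kM$ or $kI$, and set
\[
  t=n!\,K^n+1,\qquad q=(1,t,\dots,t^{n-1}).
\]
These numbers have polynomially many bits. If $\CC{\gamma}$ is invertible, each row $a$ of the adjugate of $k\,\CC{\gamma}$ is a nonzero integer vector with all $|a_j|<t$. Then $a\cdot q\ne0$, since otherwise $t$ would divide the first nonzero $a_j$. The adjugate is a nonzero multiple of $\CC{\gamma}^{-1}$, so $\CC{\gamma}^{-1}q$ has no zero entry.
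\end{proof}

\end{document}
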